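# Stability of Multi-Channel CSMA without Time-Scale Separation is $\Sigma^0_2$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study CSMA in multi-channel ad-hoc networks, in the Markov model of Bonald and Feuillet, where each class of links may use a subset of the channels. Under time-scale separation, the network is stable in the whole interior of the capacity region. The same was conjectured without this assumption. We show that the conjecture is false and that no effective condition can replace it. We build a single network whose set of stable rational traffic vectors is $\Sigma^0_2$-complete, the highest complexity possible. Hence neither stability nor instability can always be established by a checkable certificate. The conflict graph is complete bipartite and common to all channels, and the traffic can be confined to any prescribed fraction of the capacity region. The same network works for every mean number of packets per flow.

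**Keywords:** Wireless network, CSMA, flow-level dynamics, time-scale separation, stability, undecidability.

## 1 Introduction

Which traffic can a CSMA network carry? Bonald and Feuillet [3] answered this question for multi-channel ad-hoc networks under time-scale separation, that is, when the schedule reaches equilibrium between any two flow arrivals or departures. The network is then stable in the interior of the capacity region, so a linear program decides stability away from the boundary. They justified the assumption over finite horizons for flows of many packets, and conjectured that the result holds without it. Their evidence is the case of a complete multipartite conflict graph in which every link can use every channel.

We keep a complete bipartite conflict graph, but let different classes use different sets of channels, as their model allows. The conjecture then fails, however many packets the flows contain. This raises the question of the true stability condition. Our main result is that, for one fixed network of this kind, it is as complex as the ergodicity of a computable Markov process can be. In particular, no checkable family of Lyapunov functions covers all the stable traffic vectors of this network.

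Two effects are responsible. First, a channel held by three congested classes is almost never released. Channels thus act as exhaustive servers, and their switching times can carry out a computation. Second, a channel held by three critically loaded classes is eventually released by random fluctuations, after a number of computation steps that grows with the number of flows. The network can use this to give up a search that does not terminate.

Section 2 reviews earlier work, and Section 3 gives the model and Theorem 1. Section 4 describes how congested classes share a channel. The network is built in Section 5 and its stability is determined in Section 6. Section 7 lists open cases. The proofs are in the appendix.

## 2 Related work

Optimality under time-scale separation is proved in [2] for one channel and in [3] for several. Without this assumption, optimality is known for variants whose access rates grow more slowly than any power of the queue lengths [10, 11]. Ghaderi, Borst and Whiting [9] proved instability at high load in a six-node network, for release probabilities that decay faster than the inverse of the queue length. They suggested that slower polynomial rules may fail in larger networks. The view of aggressive CSMA as exhaustive service comes from [5, 9]. Slow transitions between schedules are studied in [16] for partite graphs and in [15] for several channels.

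Gamarnik [6] proved that stability is undecidable for constrained random walks and generalized priority policies. Gamarnik and Katz did so, for a given initial state, for deterministic priority networks with some finite buffers [7] and for the Skorokhod problem [8]. Recently, Baeumer and Kresin [1] proved that stationarity is undecidable for a class of Hawkes processes. As here, this requires control of all initial states and of Poisson fluctuations. Our result concerns a standard access protocol on a fixed network, and gives the exact degree of undecidability.

The coding of stacks by real numbers is classical [13]. That fluctuations below the fluid scale can stabilize a network was shown by Bramson [4].

## 3 Model

### 3.1 A bipartite multi-channel network

There are $K$ classes of links and $J$ channels, and each class uses a subset of the channels. Each class has a *color* $c\in\{0,1\}$, and we write $\bar c=1-c$. Two classes conflict on a shared channel if and only if their colors differ. We call this a *bipartite network*.

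A schedule is a conflict-free vector $y\in\{0,1\}^{K\times J}$, where $y_{kj}=1$ if a class-$k$ link is active on channel $j$. Let $y_k=\sum_j y_{kj}$. Physical rates and mean flow sizes are equal to 1, so the *capacity region* is the convex hull of the vectors $(y_k)$.

### 3.2 Random access

Let $x_k\ge y_k$ be the number of class-$k$ flows, and $N\ge1$ the mean number of packets per flow. The Markov process $(X(t),Y(t))$ of [3, Section 6] has the following transitions.

- A class-$k$ flow arrives at rate $\rho_k>0$, the *load* of the class.
- Class $k$ accesses one of its channels $j$ at rate $Nb_{kj}(x_k-y_k)\chi_{kj}$. Here $\chi_{kj}$ is the indicator that neither $k$ nor a conflicting class is active on $j$.
- Each packet transmission ends at rate $N$. Its flow then leaves with probability $1/N$.

The constant $b_{kj}>0$ is the attempt rate of class $k$ times its probability of probing channel $j$. The process is irreducible and does not explode. The network is *stable* if the process is ergodic.

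### 3.3 Main result

A set $A$ is $\Sigma^0_2$ if $A=\{\ell:\exists a\,\forall b\ \mathcal R(\ell,a,b)\}$ for a decidable relation $\mathcal R$. It is *complete* if every $\Sigma^0_2$ set reduces to it by a computable map. Complete sets exist, and neither they nor their complements are recursively enumerable [14].

**Theorem 1.** *Let $A$ be a $\Sigma^0_2$ set of positive integers and let $\varepsilon\in(0,1/2]$ be rational. There are a bipartite network with rational $b_{kj}$ and a vector $\rho(\theta)$ of rational functions over $\mathbb Q$ such that, for all $\ell\ge1$ and $\theta=2\cdot8^{-\ell}$:*

1. *$\rho(\theta)/\varepsilon$ lies in the interior of the capacity region;*
2. *for every $N\ge1$, the network with loads $\rho(\theta)$ is stable if and only if $\ell\in A$.*

No other sets can arise in this way. For rational parameters, the mean return time to the empty state is the sum of a computable nonnegative series, indexed by the steps of the jump chain. Stability means that some integer bounds all its partial sums, which is a $\Sigma^0_2$ property. Taking $A$ complete gives the following.

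**Corollary 1.** *There is a bipartite network whose set of stable rational load vectors is $\Sigma^0_2$-complete, for every $N\ge1$.*

## 4 Packet-level dynamics

The *position* of a channel is the color of the classes active on it, or of the last active class if it is idle. An initially idle channel has an arbitrary position. A change of position is a *flip*: a *rise* from 0 to 1 or a *fall* from 1 to 0.

Let $a_k(t)$ be the number of channels of class $k$ whose position is its color. The *content* $Q_k(t)$ is the fluid queue that starts from $X_k(0)$, fills at rate $\rho_k$ and is served at rate $a_k(t)$. Let $S_{kj}(u,t)=\int_u^tY_{kj}$. Unless stated otherwise, constants may depend on the network, $\rho$ and $N$, but not on time or on the initial state.

**Lemma 1.** *Fix $\varepsilon_0>0$. Let $H\ge1$ and $\Delta\ge\sqrt H$. With probability $1-O(H/\Delta^2)$, the following hold for all $0\le u\le t\le H$.*

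*(a) $X_k(t)-X_k(u)=\rho_k(t-u)-\sum_jS_{kj}(u,t)+O(\Delta)$, and $S_{kj}(u,t)=b_{kj}\int_u^t(X_k-Y_k)\chi_{kj}+O(\Delta)$.*

*(b) $X_k(t)=Q_k(t)+O(\Delta)$.*

*(c) Suppose that $t\ge\Delta$ or that no channel is initially idle. If a channel leaves position $c$ at time $t$, at most two of its classes of color $c$ have more than $3\Delta$ flows.*

*(d) If a channel stays in position $c$ on $[u,t]$ then, with $k$ ranging over its classes of color $c$,*
$$\int_u^t\Big(\min_k(a_k-\rho_k)-\varepsilon_0\Big)\le\max_kQ_k(u)+O(\Delta).$$

By (a), the total time during which $X_k\ge\Delta$ and $\chi_{kj}=1$ is $O(\Delta)$. If channel $j$ has only two classes $k,l$, of different colors, then $\chi_{kj}=\chi_{lj}$. On an interval $[u,t]$ where $X_l\ge\Delta$ and $X_k\le\alpha X_l$, we therefore have
$$S_{kj}+S_{lj}=t-u+O(\Delta),\qquad S_{kj}\le O(\alpha)S_{lj}+O((1+\alpha)\Delta).\tag{1}$$

We also need an infinite horizon. Start the process at time $R$ and apply the lemma with $H=2^iR$ and $\Delta=H^{2/3}$ for all $i\ge0$. With probability $1-O(R^{-1/3})$, its conclusions hold forever with $\Delta=O(t^{2/3})$.

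**Example.** Take four channels and give each a color, two of each. To each channel attach three classes of its color and of load $3/2$, which also use the two channels of the other color. Every class can be served at rate 2, so the loads lie in the interior of the capacity region. Now start with $R$ flows per class and each channel held by its own three classes. Each class is served at rate at most 1 and grows linearly. By (b) and (c), with high probability no channel ever flips. The network is transient for every $N$, which disproves the conjecture of [3].

## 5 Flow-level dynamics

The network of Theorem 1 contains a deadlock like that of the example. It lasts only as long as the network runs a certain program correctly and the program keeps sending signals.

### 5.1 Guards and reservoirs

A *group* is a set of three classes with the same color, channels and load.

There are $2d$ special channels, the *guards*, $d$ of each color, where $d\ge30$ and $d>6/\varepsilon$. A guard of color $c$ is used by some classes of color $c$, its *keepers*, and by all classes of color $\bar c$ except the helpers defined below. It is *closed* in position $c$ and *open* in position $\bar c$.

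For each color there is a group of load 6, the *reservoir*. Each reservoir has a *helper*, a single class of the other color and of load $\varepsilon$. The helper uses three channels, each shared only with one class of the reservoir. All other classes are *ordinary* and have load at most 2.

Opening all guards and serving the helpers gives rate 3 to the helpers and rate $d$ to every other class. This proves part 1 of Theorem 1.

### 5.2 The program

A *program* acts on finitely many real registers. For some of the possible patterns $\omega$ of their signs it has an *instruction*, which applies to each register one of the maps
$$v\mapsto(v\pm1)/8\ \ (\text{push }\pm),\qquad v\mapsto8v-\operatorname{sgn}v\ \ (\text{pop}),\qquad v\mapsto v,\qquad v\mapsto v+\theta.$$
Given $\omega$, each map has the form $\lambda v+\mu$ with $\lambda\in\{1/8,1,8\}$ and $|\mu|\le1$. A *run* is a sequence of vectors that follows the instructions and whose entries satisfy $0<|v|\le2/3$.

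Registers act as binary stacks, with the sign as top symbol. A control state can be kept in the signs of registers that are pushed at every step. Programs can thus simulate Turing machines with constant slowdown.

Let $E_\ell$ be a Turing machine that, for $a=0,1,\dots$ in turn, searches for $b$ violating $\mathcal R(\ell,a,b)$, and reports a *success* each time it finds one. It has finitely many successes if and only if $\ell\in A$. Our program repeats the following *round*.

1. Push new bottom symbols on the work stacks. Nothing below them is read again.
2. For $n=1,2,\dots$, push $-$ on an input register $n$ times, add $\theta$, pop $n-1$ times, and stop if the sign is $+$. We will see that this stops at $n=\ell$.
3. Push $+$ on a counter register. Find the number $q$ of consecutive $+$ at its top, by popping them and pushing them back.
4. Simulate $E_\ell$ until it has a success at a step $s$ with $2^{2^{2^s}}\ge q$.
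5. Push $-$ on a signal register, which receives $+$ at all other steps.

A *signal* is a vector of a run in which the signal register is negative.

**Lemma 2.** *(i) If $\ell\in A$, every run of sufficiently large length $n$ contains $n/3$ consecutive vectors without a signal.*

*(ii) If $\ell\notin A$, there is an infinite run with $1/16\le|v|\le3/16$ in which no register has ever been popped more often than pushed. There are a constant $C$ and arbitrarily large $s$ such that its $q$-th round takes between $q$ and $C(q+s)$ steps for all $q\le2^{2^{2^s}}$.*

### 5.3 The machine

The program is run by a set of *machine channels*. A group has *gain* $\kappa$ if its load is $\kappa/(1+\kappa)$. It is *starved* when none of its machine channels is in the position of its color. If it is empty and then starved for a time $x$, one channel empties it in time $\kappa x$. A group with a single machine channel is *private*. Every machine channel has a private group of gain 3 of each color.

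Except in Section 5.5, keepers come in groups with one machine channel and load $1+\kappa/(1+\kappa)$. While the guards are closed they behave as private groups of gain $\kappa$, and we count them as such.

Let $B$ be a large integer and $\Gamma=B^8$. Each step of the program will multiply time by $\Gamma$.

**Rulers.** There are $2M$ *rulers*, numbered modulo $2M$, where $M$ is a large multiple of 4. Each is a channel with a private group of gain $B^4$ of each color. Let $\gamma=B^{4/M}$. Ruler $i$ nominally falls at the times $\gamma^i\Gamma^n$ and rises at the times $\gamma^{i+M}\Gamma^n$. Ruler 0 is the *clock*. Keepers will have gain less than $B^4$ on rulers and at most 3 elsewhere.

**Followers.** Each remaining machine channel is a *follower* of some *leader*. A group of color 0, the *trigger*, uses both channels. The times below are understood up to powers of $\Gamma$.

| Follower | Leader | Falls near | Then rises near | Trigger gain |
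|---|---|---|---|---|
| register channels | clock | $B^5$ | $B^8$ | $B^4$ |
| $f$ | clock | $B^7$ | $B^8$ | $B^2$ |
| $h$ | $f$ | $B^6$ | $B^7$ | $B^2$ |
| references, gates | $h$ | $B^8$ | $B^{14}$ | $B^7$ |

Suppose that the leader rises at $r'$, the follower falls at $\tau$ and the leader falls at $\tau'$. If the trigger has load $\xi$, we will see that the follower rises at
$$r=\frac{\tau'+\tau-\xi r'}{2-\xi}.\tag{2}$$

**Relays.** The channels $f$, $h$ and the references are *relays*. Their nominal fall times $\tau^*$ are $B^7$, $B^6$ and the value in (3), respectively. Their next nominal rise times $r^*$ follow successively from (2). Each relay has a private group of color 1 and gain $(\Gamma\tau^*-r^*)/(r^*-\tau^*)$.

**Registers.** Each register has two channels, $+$ and $-$, meant to hold $v$ and $-v$. Such a channel has *value* $v$ if it falls at $B^5(1+v/10)$. It has its own *gate*. A group of color 1 and gain $B^2+B$, the *sensor*, uses the channel and its gate.

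**Instructions.** Take a pattern $\omega$ that has an instruction, and a register channel. Let $\lambda v+\mu$ be the map to be applied, with $\mu$ negated for a $-$ channel. Add a *reference* and an *instruction group* of color 1. The group uses this register channel, this reference, and the gates of all register channels that should be positive under $\omega$. Its gain $\kappa$ and the nominal fall $\tau^*$ of the reference are defined by
$$1+\kappa=\lambda\Gamma(2-\xi),\qquad r_0+\kappa(r_0-\tau^*)=B^{13}(1+\mu/10).\tag{3}$$
Here $\xi$ is the load of the register's trigger and $r_0$ is the rise (2) after a fall at $B^5$. Thus $\tau^*=B^8+O(B^5)$. In terms of the form $O(B^i)$, the constants are absolute.

Only the private groups of the references with $\mu=\pm\theta$ have loads that depend on $\theta$, and these loads are rational functions of $\theta$.

**Paths.** The contents of the three classes of a group never move apart, and we take any of them as the content of the group. Apply Lemma 1 with $2\varepsilon_0$ less than every $1/(1+\kappa)$, and enlarge $\Delta$ to cover the initial differences within groups. While the guards are closed, each machine channel obeys two rules.

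- **(P1)** When it leaves position $c$, its groups of color $c$ have content $O(\Delta)$.
- **(P2)** If it is in position $c$ and these contents are at most $x$, it flips within time $O(x+\Delta)$.

A trajectory of positions and contents with these properties is a *$\Delta$-path*. It is *exact* if $\Delta=0$. Up to $O(\Delta)$, a channel flips when the last of the groups it serves becomes empty.

Let $T_n$ be the successive falls of the clock. *Period $n$* consists of the flips scheduled after $T_n$, up to those near $T_{n+1}$, with time measured in units of $T_n$. A path is *regular* over some periods if it makes exactly the scheduled flips there, and:

- the clock and the relays flip within relative error $B^{-10}$ of their nominal times, and the other rulers within $10^{-3}$;
- all followers flip within relative error $1/20$ of the times in the table;
- for each register, one channel has value at least $1/32$ and the other at most $-1/32$.

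**Lemma 3.** *For $B$ large enough, the following hold for all $\theta\in[0,1/4]$.*

*(i) Every infinite run with $1/16\le|v|\le3/16$ defines an exact path, called nominal. Its rulers and relays flip at their nominal times, its followers flip within relative error $1/40$ of the table, and its values are those of the run and their opposites.*

*(ii) Let a $\Delta$-path be regular in periods $0,\dots,n_1$, with $\Delta\le\eta16^{-n}T_n$ in period $n$. Suppose that the relative errors of the clock and the relays are $O(\eta)$ in period 0. Then they are $O(\eta16^{-n})$ in period $n$. For $0<n<n_1$, the signs of the $+$ channels form a pattern that has an instruction, and each register channel satisfies*
$$v^{n+1}=\lambda v^n+\mu+O(\eta16^{-n})$$
*with the coefficients of that instruction.*

### 5.4 Checking the machine

A guard opens when all its keepers are empty. We use this to exclude irregular paths. Call $\log_\gamma t$ the *log-time*.

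A *marker* is a keeper group on a ruler. If the ruler's flips form a geometric sequence of ratio $B^4$, the marker is empty during a final part of each stay in the position of its color. The duration of this part in log-time is the *length* of the marker. Rational gains below $B^4$ give a dense set of lengths in $(0,M)$.

For each $i$ and each $1\le k\le M$, add a guard with two markers of color 1. One is on ruler $i$ and has length in $(M-0.1,M)$. The other is on ruler $i+k$ and has length in $(k-0.1,k)$.

A *probe* $(c,\mathcal J,I)$ consists of a color, a set of followers and an open time interval. It is meant to prevent all channels of $\mathcal J$ from being in position $c$ throughout $\Gamma^nI$. We use the following probes.

- Surround each time in the table by a window of relative half-width $1/40$. Between two consecutive windows, a follower $j$ should be in some position $\bar c$. Cut this interval into pieces $I$ whose endpoints have ratio at most $1.001$, and take the probes $(c,\{j\},I)$.
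- For the two channels $\mathcal J$ of each register, take $(1,\mathcal J,I_-)$ and $(0,\mathcal J,I_+)$, where $I_\pm$ has endpoints $B^5(1\pm1/300)$ and $B^5(1\pm1/200)$.

Choose $M$ so large that $\gamma<1.001$ and each $I$ contains a log-time interval $[x-2,x+1]$ with $x$ an integer. Each probe is implemented by a guard of color $c$. Its keepers are a marker of length in $[1,5/4]$ whose empty interval nominally ends at $x$, and a group of gain less than $\gamma^{1/2}-1$ on each channel of $\mathcal J$.

**Lemma 4.** *(i) On a nominal path, each of these guards has at every time $t$ a keeper group whose content is at least a fixed positive multiple of $t$.*

*(ii) There is $C_1$ with the following property. Suppose that all ordinary contents are at most $L$ at time 0, and that on $[0,t_1]$ the guards are closed and (a)–(d) hold with $\Delta\le L$. Then the path is regular on $[C_1L,t_1/C_1]$.*

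### 5.5 The fuse

One more guard, the *fuse*, has color 0 and three keepers $k_1,k_2,k_3$ of load 2. For each $i$, add two classes of color 1: $p_i$ of load $\delta$ and $l_i$ of load 2. Add a *charge channel* used only by $k_i,p_i$, and a *leak channel* used only by $k_i,l_i$. The attempt rate $b_{l_ij}$ on the leak channel is $\delta$. All other $b_{kj}$ in the network are 1.

Class $p_i$ also uses ruler $M/4$, which rises at $B^5$ and falls at $B^9$, and the $+$ channel of the signal register. On a regular path, one of these two channels is always in position 1, except for an interval just before $B^5$ in periods with a signal. During that interval $p_i$ takes service from $k_i$, which grows. Between signals, $k_i$ drains through the leak channel.

Class $p_i$ has less load and more channels than the private groups of color 1 and gain 3 on its two machine channels. Its content exceeds theirs by at most its initial value, which we include in $\Delta$. So it does not affect (P1) or (P2).

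Finally, duplicate some guards of Section 5.4, with their keepers, until there are $d$ of each color. The rational $\delta\le1/2$ is chosen last.

**Lemma 5.** *There is $\delta$, independent of $N$ and $\theta$, with the following property. For all large $s_0$ and all $s_1\ge s_0$, the probability that*
$$\text{the fuse is closed},\qquad a_{p_i}\ge1,\qquad X_{k_i},X_{p_i}\le2\delta t,\qquad t/2\le X_{l_i}\le3t\tag{4}$$
*for all $i$ and all $t\in[s_0,s_1]$ is $O(s_0(s_0/s_1)^{1000})$.*

## 6 Stability

If $\ell\in A$, the signals eventually stop, so the guards cannot stay closed for long.

**Lemma 6.** *Let $\ell\in A$, $H=R^{1.1}$ and $\Delta=R^{2/3}$. With probability $1-O(R^{-0.2})$, the conclusions of Lemma 1 hold together with the following. Let $u\ge\Delta$ be an integer and $L\ge R^{3/4}$, with $u+LR^{0.05}\le H$. If all ordinary contents are at most $L$ at time $u$, then some guard is open at some time in $[u,u+LR^{0.05}]$.*

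One open guard leads to the opening of the others, and the network drains.

**Proposition 1.** *If $\ell\in A$, the network is stable.*

If $\ell\notin A$, some excursions from the empty state are long enough to outweigh their small probability.

**Proposition 2.** *If $\ell\notin A$, the mean return time to the empty state is infinite.*

These two propositions complete the proof of Theorem 1.

## 7 Conclusion

Time-scale separation turns the stability of multi-channel CSMA into a linear program. Without it, the problem is $\Sigma^0_2$-complete on a fixed bipartite network, at small load and for any number of packets per flow. An effective exact stability condition must therefore restrict the network.

Our network is very large, has extreme parameter values, and relies on classes using different sets of channels. We do not determine the complexity of stability for a single channel, or when all classes use all channels.

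## Appendix

Throughout, $\Omega$ is the generator of the process, with the positions included in the state.

### Proof of Lemma 1

We may assume that $\Delta$ is large and, as in all our networks, that every channel has classes of both colors. Call arrivals and packet ends *slow events*. Their total rate is bounded, and accesses outnumber packet ends by at most $KJ$. So the mean number of transitions in $[0,H]$ is $O(H)$. By Doob's inequality, each martingale with bounded jumps used below stays within $\Delta$ with probability $1-O(H/\Delta^2)$.

*(a)* Compensate the processes counting arrivals, departures, accesses and packet ends. The numbers of accesses and packet ends of $k$ on $j$ differ by at most one.

*(b)* The increments of $X_k$ are $\int(\rho_k-a_k)+\int(a_k-Y_k)+O(\Delta)$. We have $0\le a_k-Y_k\le\sum_j\chi_{kj}$, so the second integral is $O(\Delta)$ over the times when $X_k\ge\Delta$. Comparing from the last zero of $Q_k$ gives $X_k\ge Q_k-O(\Delta)$. Comparing from the last time when $X_k\le\Delta$ gives the other bound. If there is no such time, compare from time 0.

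*(c)* Fix three classes of color $c$ on the channel. Let $m$ be the number of them active on it, and let $\psi=\min(1,(\min_kx_k/\Delta-1)^+)$, the inner minimum being over these classes. Let $\pi_i$ be the expected integral of $\psi$ over the times in $[0,H]$ when the position is $c$ and $m=i$.

Where $\psi>0$ and the position is $c$, each inactive class of the three accesses the channel at a rate of order at least $\Delta$. Only slow events decrease $m$ or change $\psi$, and they change $\psi$ by at most $1/\Delta$. Dynkin's formula for $\psi1_{\{m\ge i\}}$ gives
$$\Delta\,\pi_{i-1}=O(1+\pi_i+H/\Delta),\qquad i=1,2,3.$$
We may assume $\Delta\le H$, the only case we use; for larger $\Delta$ the probability bound is to be read with $H$ replaced by $\Delta$. Since $\pi_3\le H$, we get $\pi_2=O(H/\Delta)$ and $\pi_0+\pi_1=O(H/\Delta^2)$.

With the required probability, then, no slow event occurs from a state with position $c$, $\psi=1$ and $m\le1$. Also, some arrival occurs before time $\Delta$. If the channel leaves $c$ at time $t$, it has been idle since the last slow event, which exists under the hypothesis of (c). If all three classes had more than $3\Delta$ flows, that event would be of the excluded kind.

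*(d)* Let $V_k=\exp(\alpha X_k-\alpha^2Y_k)$, and let $A_k$ be the total access rate of class $k$. Then
$$\Omega V_k/V_k=\alpha(\rho_k-Y_k)+O(\alpha^2)-(1-e^{-\alpha^2})A_k.$$
Either $Y_k=a_k$, or $A_k$ is at least a positive multiple of $X_k-J$. For small fixed $\alpha$, it follows that $\Omega V_k\le\alpha(\rho_k-a_k+\varepsilon_0/2)V_k+C$.

Put $U=\alpha^{-1}\log\sum_kV_k=\max_kX_k+O(1)$. By concavity of the logarithm, for some constant $x^*$,
$$\Omega U\le\max_k(\rho_k-a_k)+\varepsilon_0+C'1_{\{\max_kX_k\le x^*\}}.$$
Since $U$ has bounded jumps, it suffices to show that the indicator equals 1 for a time $O(\Delta)$ during each stay in position $c$.

From such a state, the channel flips within unit time with probability bounded below. Indeed, fix one of its classes $l$ of color $\bar c$. Require that the classes of color $c$ on the channel have no arrival or access, and that $l$ has no departure. Require also that, in the first half of the unit, their packets on the channel end and $l$ has $J+1$ arrivals. All these events have bounded rates. Class $l$ then accesses the channel at a rate bounded below, unless it has already flipped.

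So, from any integer time, the probability of accumulating a time $\Delta$ in such states without a flip is exponentially small in $\Delta$. A union bound concludes. $\square$

### Proof of Lemma 2

Consider stage $n\le\ell$ of step 2, starting from a value $|v|\le2/3$. After $i$ pops, the added term has become $2\cdot8^{i-\ell}$. For $i\le\ell-2$ it is at most $1/32$, while the unperturbed value is at most $-1/24$, so the sign is $-$. For $i=n-1=\ell-1$ the value is $(v+1)/8>0$. Thus step 2 finds $\ell$ in every run.

*(i)* After any signal other than the initial vector, a round starts. If $\ell\in A$, a round can end only when $q$ is below a constant depending on $\ell$, and its duration is then bounded. Each round increases $q$ by one. Hence all these signals lie in a window of bounded length.

*(ii)* Start a round with all registers equal to $\pm1/8$ and a negative counter. Every round ends. A push sends $|v|\le3/16$ into $13/128\le|v|\le19/128$. A pop restores an earlier value, except on the input register, where the values are as computed above. This gives the bounds, and the claim on pops is clear.

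Let $s$ be any step at which $E_\ell$ has a success. For $q\le2^{2^{2^s}}$, the simulation stops by step $s$. Counting $q$, and computing its triple logarithm by repeated halving, take between $q$ and $O(q)$ steps. $\square$

### Proof of Lemma 3

We compute when each group empties. By (P1), each starvation starts from content $O(\Delta)$. We omit the resulting $O(\Delta)$ terms in the discussion of followers.

*Rulers.* No group on a ruler has larger gain or less service than the private group of gain $B^4$ and the same color. Its flip times therefore satisfy $s_{i+1}-s_i=B^4(s_i-s_{i-1})+O(\Delta)$, that is,
$$s_{i+1}-B^4s_i=s_i-B^4s_{i-1}+O(\Delta).\tag{5}$$

On a follower, the private groups of gain at most 3 are empty by 4 times the last flip time, long before the next window. We ignore them.

*Rises.* The trigger is starved on $[r',\tau]$ and served by the follower alone on $[\tau,\tau']$. By the table, its content at $\tau'$ is
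$$\xi(\tau-r')-(1-\xi)(\tau'-\tau)=\tau(1+O(1/B))>0.$$
It then drains at rate $2-\xi$ and empties at the time (2). The triggers of the follower's own followers empty soon after $\tau$. This proves (2).

*Falls of relays.* By time $1.05B^6$, every instruction group is served by its reference and at least one gate. It is therefore empty by $3B^6$, and stays empty until they have all fallen. So the private group of a relay determines its next fall:
$$\tau^+=r+\kappa(r-\tau).\tag{6}$$
Here $\kappa=O(B^7)$. After substituting (2) and dividing by $\Gamma$, the coefficient of $\tau$ is $O(1/B)$. The nominal time is the fixed point when the leader is nominal. So far we have used only the regularity of the clock and the tolerance $1/20$.

*Falls of gates.* Let a register channel have value $v$. By (2), its gate rises at $B^6+O(1)$, and the channel itself rises at
$$r=B^8+B^5(1+v/10)+O(B^4).$$
The sensor is starved from the fall of the channel to the rise of the gate. Served by the gate alone, it would empty at
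$$B^8-(B^7+B^6)v/10+O(B^2).$$
If $v\ge1/32$, the gate falls at this time, before every reference. If $v\le-1/32$, the sensor still has content $B^5|v|/10+O(B^4)$ at time $r$, and then drains at rate $1+O(B^{-2})$. The gate then falls at $B^8+B^5+O(B^4)$.

*Falls of register channels.* The sensor is empty by time $O(B^{10})$. An instruction group empties at $r+\kappa(r-b)^+$, where $b$ is the last fall among its reference and gates.

If its pattern is not the current one, then $b\ge B^8+B^5-O(B^4)$. Since $|v|\le1/2$ and $\lambda\le8$, the group is empty by $(0.4+O(1/B))B^{13}$. By regularity, the current pattern must therefore have an instruction.

For the group of that instruction, $b$ is the fall of its reference. When the clock and relays are nominal, (2) and (3) show that it empties at
$$B^{13}\big(1+(\lambda v+\mu)/10\big)\ge0.7B^{13}.$$
This is the next fall of the channel, and it is an affine function of the flip times involved.

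For (i), define the flip times by these formulas, with the gates falling initially at time 1. They lie in the stated windows. The computations show that, after the first period, each channel flips exactly when its last group empties.

For (ii), summing (5) gives relative errors $O(\eta16^{-n})$ for the clock. The contraction (6) passes this bound to $f$, $h$ and the references in turn. The recursion for the values follows. $\square$

### Proof of Lemma 4

*(i)* The two markers of a ruler guard have disjoint closed empty intervals. For a probe, in each period some channel of $\mathcal J$ is in position $\bar c$ throughout $I$. Its keepers have content of order $t$ on the log-time interval $[x-3/2,x+1]$, and the marker has content of order $t$ elsewhere.

*(ii)* The two private groups of gain 3 on a channel have total content at least $t/2$. By (P1), a flip at time $t$ is followed by a stay of at least $2t-O(L)$.

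Suppose that (ii) fails. Take paths that are irregular at times $t$ with $t/L\to\infty$ and $t_1/t\to\infty$, and rescale time and contents by $t$. Flips are separated, so along a subsequence flip times and contents converge on compact subsets of $(0,\infty)$. The limit is an exact path whose contents vanish at 0. In it, consecutive flips of a channel have ratio at least 3, and bounded ratio by (P2).

In the limit, the keepers of a guard of Section 5.4 are never all empty on an interval. Otherwise none of them would be starved there, and the approximating paths would contradict (d) on a smaller interval. It remains to show that the limit is regular with strict inequalities.

*Rulers.* By (5), $s_{i+1}-B^4s_i$ is constant, and it is zero since $s_i\to0$ as $i\to-\infty$. So ruler $i$ falls at log-times $\phi_i$ modulo $2M$, and we normalize $\phi_0=0$. The ruler guards force
$$\phi_{i+k}-\phi_i\in[k-0.1,\,M+0.1]\pmod{2M},\qquad1\le k\le M.$$
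In particular $|\phi_M-M|\le0.1$. Comparing each ruler with rulers 0 and $M$ gives $|\phi_i-i|\le0.2$.

*Probes.* Suppose that all channels of $\mathcal J$ were in position $c$ throughout $I$, in some period. Their keepers would be empty on $[x-3/2,x+1]$, and the marker is empty on $[x-0.8,x-0.2]$. This is impossible.

Now suppose that a follower has the wrong position at a time outside the windows of half-width $1/25$. Its stay has ratio at least 3, so it covers a whole piece $I$, which we have just excluded. Hence each follower flips exactly once in each of these windows, and nowhere else. The probes $I_\pm$ give one value at least $1/30$ and one at most $-1/30$ for each register.

*Relays.* Equations (2) and (6) now hold in all periods $n\in\mathbb Z$. A bounded two-sided orbit of a contraction is its fixed point. So $f$, $h$ and the references are, in turn, exactly nominal. $\square$

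### Proof of Lemma 5

In this proof, constants are independent of $\delta$, $N$ and $\theta$, and $s_0\ge1/\delta$ is large. Let $\zeta$ be the first time from $s_0$ on at which (4) fails, and let $W=\sum_i(X_{k_i}^2+X_{p_i}^2)$. Condition on the past at a time $s\ge s_0$ with $\zeta>s$. Put $w=W(s)+s$ and $\langle F\rangle=E\int_s^{3s\wedge\zeta}F$. We first show that
$$\langle W\rangle=O(\delta sw).\tag{7}$$

Fix $i$ and drop this index. Write $x=X_k$ and $z=X_p$. Label the fuse, charge and leak channels $0,1,2$, and let $I_1,I_2$ be the indicators that the last two are idle. For $F\in\{1,x,z\}$ and any class $m$ of a channel $j$, Dynkin's formula for $FY_{mj}$, divided by $N$, gives
$$\langle FY_{mj}\rangle=b_{mj}\langle F(X_m-Y_m)\chi_{mj}\rangle+O(s).\tag{8}$$
Taking $F=1$ shows that $\langle x(1-Y_{k0})\rangle$, $\langle xI_1\rangle$, $\langle xI_2\rangle$ and $\langle z(a_p-Y_p)\rangle$ are $O(s)$.

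Since $a_p\ge1$ and $\delta\le1/2$, we have $\Omega z^2\le-z+2z(a_p-Y_p)+O(1)$. Hence $\langle z\rangle=O(w)$ and, by (4), $\langle z^2\rangle=O(\delta sw)$. Using (8) with $F=x$ and then with $F=z$,
$$\langle xY_{p1}\rangle\le\langle xzI_1\rangle+O(s)=O(\langle z\rangle+s)=O(w).$$
Next,
$$\Omega x^2\le2x\big((1-Y_{k0})+I_1+Y_{p1}-Y_{k2}\big)+O(1),$$
so $\langle xY_{k2}\rangle=O(w)$. It follows from (4) that $\langle x^2Y_{k2}\rangle=O(\delta sw)$, and from (8) that $\langle x^2I_2\rangle=O(w)$. Finally, Dynkin's formula for $x^2Y_{l2}$ gives
$$\langle x^2Y_{l2}\rangle\le\delta\langle x^2X_lI_2\rangle+x(s)^2+O(\langle x\rangle+s)=O(\delta sw).$$
Since $Y_{k2}+Y_{l2}+I_2=1$, this proves (7).

Let $y=\sqrt\delta\,s$. From a state with $W\le y$, the time $\zeta$ is reached within unit time with probability of order at least $1/y$. To see this, follow only the arrivals to the keepers and the transitions on the fuse.

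- With three keepers active, the next such event is a packet end with probability bounded below.
- With two or one active, this probability is of order at least $y^{-1/2}$.
- With none active, the fuse opens next with probability bounded below, since $X_{l_1}\ge s/2$.

These are at most four events, each with total rate at least 1, which gives the claim.

If $\zeta>2s$, then either $W>y$ during half of $[s,2s]$, or at least $s/2-1$ such unit trials fail. By (7),
$$P(\zeta>2s)\le O(\sqrt\delta\,w/s)+\exp(-1/(C\sqrt\delta))=O(\sqrt\delta\,w/s).$$

Now remove the conditioning and let $g(t)=E[(1+W(t)/t)1_{\{\zeta>t\}}]$. The last bound and (7) show that the average of $g$ over $[2s,3s]$ is at most $C\sqrt\delta\,g(s)$. Choose $\delta$ with $C\sqrt\delta\le3^{-1000}$. For every $s\ge s_0$ there is then $s'\in[2s,3s]$ with $g(s')\le3^{-1000}g(s)$. Iterating from $g(s_0)=O(s_0)$ proves the lemma. $\square$

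### Proof of Lemma 6

Apply Lemma 5 with time counted from each integer $u\le H$, for each integer $s_0\in[R^{3/4},H]$ and $s_1=s_0R^{0.005}$. With probability $1-O(H^3R^{-5})$, condition (4) fails somewhere in each of these intervals. We intersect this event with that of Lemma 1.

Count time from $u$, and suppose that the guards are closed on $[0,LR^{0.05}]$. By Lemma 4, the path is regular over $2n+2$ consecutive periods, with $\Gamma^{2n}$ of order $R^{0.05}$. Lemma 3(ii) applies with $\eta=O(1)$.

Start the program from the values of the $+$ channels in period $n$. For $n$ steps it differs from the actual values by $O(8^n16^{-n})$. It therefore has the same signs and is a run. By Lemma 2(i), there are $n/3$ consecutive periods without a signal. They cover an interval $[s_0,s_0R^{0.005}]$ with $s_0\ge LR^{0.02}$, on which $a_{p_i}\ge1$.

The other conditions in (4) also hold there. Indeed, $t\le Q_{l_i}\le L+2t$. Both $X_{p_i}$ and the total service of $p_i$ are at most $L+\delta t+O(\Delta)$. While $X_{k_i}\ge\Delta$, class $k_i$ is served by the fuse and the charge channel, except for a time $O(\Delta)$ and the service of $p_i$. So $X_{k_i}\le2L+\delta t+O(\Delta)$. Thus (4) holds throughout the interval, a contradiction. $\square$

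### Proof of Proposition 1

Let $\|x\|=\max_kx_k$ and start from $\|X(0)\|=R$, with $R$ large. We show that, on the event of Lemma 6, $\|X\|$ reaches $R/2$ before time $H$.

For each color $c$, let $m_c$ be the largest ordinary content and $z_c$ the smallest reservoir content of that color. Let $n_c$ be the number of open guards of color $\bar c$, and let $z=\max(z_0,z_1)$. Almost everywhere,
$$\dot m_c\le2-n_c\ \text{ if }m_c>0,\qquad\dot z_c\le6-n_c\ \text{ if }z_c>0,\qquad5-n_c\le\dot z_c\le6.$$
So $2m_c-z_c$ decreases at rate at least 1 while it is positive. Hence $2m_c\le z_c$ from time $2R$ on.

By (b) and (c), there is $\Delta'=O(\Delta)$ such that no guard of color $\bar c$ closes while $z_c>\Delta'$. By (d), if a guard of color $c$ is closed on $[u,t]$, then
$$\int_u^t(n_c-2)\le m_c(u)+O(\Delta).\tag{9}$$
If moreover it is not the fuse and $n_c\ge1$ throughout, then (d) gives $t-u=O(m_c(u)+\Delta)$.

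*Claim.* Let $u\in[2R,H/2]$, $R^{3/4}\le L\le13R$ and $L'=LR^{0.05}$. If $z(u)\le L$, then $z$ reaches $L/2$ within time $O(L')$.

Assume that $z>L/2$ at all the times considered, and choose $c$ with $z_c(u)>L/2$.

*Step 1: $z_c$ reaches $\Delta'$ within time $O(L')$.* Until it does, $n_c$ is nondecreasing, and $z_c$ decreases linearly once $n_c=d$. So it suffices to bound the time during which some guard of color $\bar c$ stays closed.

During that time, (9) gives $z_{\bar c}(t)\ge3(t-u)-L$. Hence no guard of either color closes after time $u+L$. By Lemma 6, some guard is open within time $O(L')$, so $n_{c'}\ge1$ from then on for some color $c'$. The guards of color $c'$, except possibly the fuse, then open within time $O(L')$. By (9), all guards of the other color open within a further time $O(L')$, and then so does any remaining guard.

*Step 2: if $z_c$ comes down from above $L/2$ and reaches $\Delta'$ at time $t_1$, then $n_{\bar c}(t_1)=d$.* Let $t_0$ be the last earlier time at which $z_c=L/2$. On $(t_0,t_1)$, $n_c$ is nondecreasing. It is at least 6 there, since $z_c$ initially decreases. So $m_c$ is nonincreasing, and $z_c-m_c\ge L/4$ as long as $m_c>0$.

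On $[t_1-L/(5d),t_1]$ we have $z_c<L/4$, and therefore $m_c=0$. By (9), no guard of color $c$ is closed throughout this interval. Since $z_{\bar c}(t_1)>L/2$, we have $z_{\bar c}>\Delta'$ on it, so these guards stay open once open.

*Step 3.* After $t_1$, $z_{\bar c}$ reaches $\Delta'$ within time $z(t_1)/(d-6)$. Meanwhile $z_c$ grows to at most $\Delta'+6z(t_1)/(d-6)\le z(t_1)/2$. Step 2 now applies with the colors exchanged. Each repetition halves $z$, and the total time is $O(z(t_1))=O(L')$. This proves the claim.

Since $z(2R)\le13R$, repeated use of the claim brings $z$ below $R^{3/4}$ by time $O(R^{1.05})$. From then until $H/2$, the claim and $\dot z\le6$ give $z=O(R^{0.8})$. It remains to drain the helpers and the larger reservoir classes.

Let $T=3+39/\varepsilon$. For large $R$ and $u$ in this range, we show that $\|X(u)\|=S\ge R/2$ implies $\|X(u+TS)\|\le S/2$, provided $u+TS\le H/2$. Otherwise, rescale a sequence of counterexamples by $S$ and use (a) to extract a Lipschitz limit of the flow counts and services. In the limit all ordinary classes vanish, and at each time at least one class of each reservoir vanishes. By (1), on a helper channel, a positive class facing a vanishing one is served at rate 1 almost everywhere.

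A positive helper therefore decreases at rate at least $1-\varepsilon$, so the helpers vanish from time 2 on. At almost every later time, a helper is served at total rate $\varepsilon$, entirely on the channels of vanishing reservoir classes. One such class thus gets at most $1-\varepsilon/3$ from its helper channel. Its derivative is zero, so it gets at least $5+\varepsilon/3$ from the guards.

A positive class of the same reservoir is served on these guards whenever they are open, so it gets at least as much. It also gets 1 from its helper channel, and so decreases at rate at least $\varepsilon/3$. It is at most 13 at time 2, so the limit vanishes at time $T$. This is a contradiction.

Repeated halving now brings $\|X\|$ to $R/2$ by time $O(R^{1.05})$, which is less than $H/2$.

Let $\tau$ be the minimum of $H$ and the first time at which $\|X\|\le R/2$, and let $V(x)=\|x\|^{1.2}$. Outside the event of Lemma 6, growth is bounded by the Poisson arrivals. So, for large $R$,
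$$E\,V(X(\tau))\le(R/2)^{1.2}+O(R^{-0.2}H^{1.2})\le V(X(0))-H\le V(X(0))-E\,\tau.$$
This inequality holds outside a finite set, $V$ has finite sublevel sets, and $V(X(1))$ is integrable from every state. These are the hypotheses of Foster's criterion with stopping times [12, Chapter 8], so the process is ergodic. $\square$

### Proof of Proposition 2

Take the run and a large $s$ from Lemma 2(ii), and let $R=\lceil e^{C_2s}\rceil$ for a large constant $C_2$. Dilate the nominal path so that a fixed time in its third period, not a flip time, becomes $R$.

Start the network at time $R$ in the following state. The groups on machine channels have their nominal contents, rounded to integers. The reservoirs and the classes $k_i,l_i$ have $R$ flows per class, and the helpers and $p_i$ are empty. One class is active on each channel, so that the guards are closed and the machine channels are in their nominal positions.

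With probability at least $1/2$, Lemma 1 holds forever with $\Delta=O(t^{2/3})$. Until a guard opens, the machine follows a $\Delta$-path, which we extend before time $R$ by the nominal path. We show that no guard opens during the first $2^{2^{2^s}}$ rounds.

*The fuse.* While the guards are closed, $X_{l_i}\ge t/2$ and $X_{k_i}=O(t)$. Fix a small $\eta_1\le10^{-3}$ and let $u\le t\le(1+\eta_1)u$. By (1), the service of $k_i$ on the leak channel during $[u,t]$ is at most $\frac14\max_{[u,t]}X_{k_i}+O(\Delta)$.

Let $S$ be the service of $p_i$ on the charge channel during $[u,t]$. Class $k_i$ has load 2. Applying (a) from the time of its maximum, and then from $u$, gives
$$X_{k_i}(t)\ge\tfrac34\big(X_{k_i}(u)+S\big)-O(\Delta).\tag{10}$$

In a regular period with a signal, $p_i$ has no machine channel in position 1 throughout some interval $[u,(1+\eta_1)u]$. There $S$ is at least a positive multiple of $u$. Indeed, either $S\ge\delta\eta_1u/4$, or $X_{p_i}$ is of order $u$ on the second half of the interval and (1) applies.

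Iterating (10), there is $\eta_2>0$ such that $X_{k_i}(t)\ge\eta_2^{\,n+1}t-O(t^{2/3})$ whenever the last signal, or the start, is at most $n$ periods earlier. In round $q\le2^{2^{2^s}}$ we have $n\le C(q+s)+1$ and $\log t\ge C_2s+q(q-1)/2-O(1)$. For $C_2$ large, this gives $\eta_2^{\,n+1}\ge t^{-1/4}$. By (c), the fuse is not the first guard to open, as long as the path is regular and has the nominal signs.

*Short-term control.* Fix a small $\eta>0$. Suppose that all flips up to period $n$ are within relative error $\eta$ of those of the nominal path. We claim that, until a guard opens, those of the next two periods are within $O(\eta)$, for $R$ large.

Pair the corresponding flips of the two paths, and call the interval between them a *gap*. Order the gaps by their starting times. Each group is empty up to $O(\Delta)$ once per period. So, when a gap starts, the contents of the two paths differ by $O(D+\Delta)$, where $D$ is the total length of the earlier gaps from period $n-1$ on. By (P1) for the path that flips first and (P2) for the other, the new gap has length $O(D+\Delta)$. The number of gaps involved is bounded, which proves the claim.

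The contents also stay within $O(\eta t)$ of the nominal ones. For small $\eta$, Lemma 4(i) and (c) keep the other guards closed. The path therefore continues through these periods, and is regular with the nominal signs.

*Long-term control.* Lemma 3(ii) now applies from the start, with errors $O(R^{-1/3}16^{-m})$ in period $m$. By (5), the accumulated relative error of each ruler is $O(R^{-1/3})$, and the same follows for the relays.

No register is popped more often than pushed, so an error made at step $m$ is later multiplied by at most $8^{m+1}$. The values are therefore within
$$\sum_m8^{m+1}\,O(R^{-1/3}16^{-m})=O(R^{-1/3})$$
of those of the run. The remaining flips are Lipschitz functions of these quantities and, for a gate, of its previous fall, with relative coefficient $O(B^{-6})$. All relative errors are thus $O(R^{-1/3})$, uniformly in $n$. This is less than $\eta$ for large $R$, which closes the induction.

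With probability at least $1/2$, the network therefore stays nonempty for a time at least $2^{2^{2^s}}$. Its initial state can be reached from the empty state, without returning there, by $O(R)$ arrivals and accesses. Each has probability of order at least $1/R$. The mean return time is thus at least
$$\tfrac12\,e^{-O(R\log R)}\,2^{2^{2^s}}.$$
Since $R=e^{O(s)}$ and $s$ can be arbitrarily large, it is infinite. $\square$
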